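\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf The cost of constructive controllability for lumped semilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllable linear system with a bounded Lipschitz perturbation $f$ is exactly controllable, by a fixed point theorem. We ask how large a control must be if it has to be computed from values of $f$. Assume that the linear part has bounded coefficients and that its Gramians on intervals of length $\omega$ are bounded below by a multiple of $\omega^{2K+1}$, $K\geq1$. Then accuracy $\eps$ is attained with a control of $L^2$ norm $O(\eps^{1/2-K})$ and a number of evaluations polynomial in $1/\eps$, uniformly in the dimension. Our main result is that this exponent is optimal in high dimension. For $d$ copies of any constant controllable pair of Kalman index $K\geq1$, with a suitable fixed Lipschitz constant, $\eps$ small and $d$ large in terms of $\eps$, reducing the norm by a sufficiently large constant factor requires $\exp(c_\eps d^{1/5})$ evaluations in the worst case, even for randomized methods. For chains of integrators every Lipschitz constant greater than one has this effect.
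\end{abstract}

\noindent\textbf{MSC 2020 subject classification}: 93B05, 93C10 (Primary); 93C15, 68Q17 (Secondary).\\
\textbf{Keywords}: Approximate controllability; semilinear systems; cost of control; query complexity.

\section{Introduction}

There are two usual ways of proving that the semilinear system
\begin{equation}\label{sys}
x'(t)=A(t)x(t)+f(t,x(t))+B(t)u(t),\quad 0\leq t\leq1,\qquad x(0)=x_0,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$, inherits the controllability of its linear part. The first uses a fixed point theorem. It was developed by Lukes \cite{Lu}, Dauer \cite{Da} and Do \cite{Do}, among others, and is surveyed in \cite{BD}. For bounded $f$ it gives an exact control of moderate norm, but no efficient way of finding it. Iterative constructions are available under additional hypotheses; see for instance \cite{KS,TC}.

The second way is explicit. The system evolves freely until time $1-\omega$, and then a control designed for the linear part is applied. This idea is used by Bashirov and Ghahramanlou \cite{BG}, and it is the basis of the recent work of Henr\'{\i}quez and Pinaud \cite{HP} on time-varying lumped systems, where the least eigenvalue of the Gramian on short intervals plays the central role. To describe its cost, let $\Phi(t,s)$ be the transition matrix of $A(\cdot)$, let
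\[
W(t_1,t_0)=\int_{t_0}^{t_1}\Phi(t_1,s)B(s)B^*(s)\Phi^*(t_1,s)\,ds,
\]
and consider the following condition, where $b>0$ and $K\geq1$ is an integer.
\begin{itemize}
\item[\textbf{(H)}] $A$ and $B$ are measurable, $\|A(t)\|\leq b$, $\|B(t)\|\leq b$, and $W(t+\omega,t)\geq b^{-1}\omega^{2K+1}I$ for $0\leq t<t+\omega\leq1$.
\end{itemize}
The Kalman index of a constant controllable pair is the least $K$ for which $[B,AB,\dots,A^KB]$ has rank $n$. By Seidman's theorem \cite{Se}, the least eigenvalue of its Gramian is of order $\omega^{2K+1}$, so a pair of index $K\geq1$ satisfies (H). If (H) holds, $f$ is bounded and the regularization parameter in \cite[(3.7)]{HP} is sent to zero, the control of \cite{HP} guarantees accuracy $\eps$ with $\omega$ of order $\eps$ and with $L^2$ norm $O(\eps^{-1/2-K})$.

The purpose of this work is to determine how much of this cost is unavoidable. We show that one power of $\eps$ can be saved, and that in high dimension no efficient method which treats $f$ as a black box can save more. The obstruction is already present in the system
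\begin{equation}\label{chain}
y'=v_1+g(v),\qquad v_l'=v_{l+1}\quad(1\leq l<K),\qquad v_K'=u,
\end{equation}
where $y,v_l,u\in\R^d$ and $v=(v_1,\dots,v_K)$. For $K=1$ this is the vector form of \cite[Example 3.4]{HP}.

The closest earlier lower bounds concern Brouwer's theorem. Finding an approximate fixed point takes a number of evaluations exponential in the dimension. This is due to Hirsch, Papadimitriou and Vavasis \cite{HPV} for deterministic methods, to Babichenko \cite{Ba} for randomized ones, and to Rubinstein \cite{Ru} in the Euclidean norm; see \cite{Di} for Lipschitz constants close to one. These results do not settle our question. The final state of \eqref{chain} involves only a time average of $v_1+g(v)$, and fixed points on average are easy to compute \cite{ZAFS}. Indeed, the steering problem is easy when the control is unrestricted. We have not found an earlier lower bound relating the norm of a steering control to the number of evaluations needed to find it.

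Several of our tools are borrowed. Repeated correction on shrinking intervals is a standard device \cite{Ma}. Our nonlinearity is a shift, in the spirit of Kakutani's map without fixed points \cite{Ka}. Hiding a chain of directions so that each query reveals only one of them is a technique from optimization \cite{NY,CDHS}. The binary tree in Lemma \ref{tree} was suggested by the treatment of the interior point problem in \cite{BNSV}.

All norms on finite dimensional spaces are Euclidean, matrices carry the operator norm, $\|u\|_2$ is the norm of $L^2(0,1)$, and $r_+=\max\{r,0\}$. We denote by $\mathcal F_L$ the set of functions $f$ such that
\[
\|f(t,x)\|\leq1,\qquad \|f(t,x)-f(s,\tilde x)\|\leq L(|t-s|+\|x-\tilde x\|).
\]
The pair $(A_0\otimes I_d,B_0\otimes I_d)$ describes $d$ copies of $(A_0,B_0)$. The letter $C$ denotes constants which may change from line to line and never depend on $\eps$ or on $d$.

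Section 2 contains the model of computation, two standard facts, and the construction of an auxiliary map. In Section 3 we prove the upper and lower bounds. They can be summarized as follows, part (a) being classical.

\begin{theorem}\label{summary}
Let $(A_0,B_0)$ be a constant controllable pair of Kalman index $K\geq1$, and let $A=A_0\otimes I_d$, $B=B_0\otimes I_d$. There are $L,c,C,\eps_0>0$, depending only on $(A_0,B_0)$, for which the following holds. Let $0<\eps\leq\eps_0$, and consider \eqref{sys} with $f\in\mathcal F_L$, $\|x_0\|\leq1$ and a target $z$ with $\|z\|\leq1$.
\begin{itemize}
\item[(a)] There is a control with $x(1)=z$ and $\|u\|_2\leq C$.
\item[(b)] A control with $\|x(1)-z\|\leq\eps$ and $\|u\|_2\leq C\eps^{1/2-K}$ can be computed from $C\eps^{-1/2-K}$ evaluations of $f$.
\item[(c)] There is $c_\eps>0$ such that, for all $d$ sufficiently large in terms of $\eps$, any method which for all such data finds, with probability at least $1/2$, a control with $\|x(1)-z\|\leq\eps$ and $\|u\|_2\leq c\,\eps^{1/2-K}$ needs more than $\exp(c_\eps d^{1/5})$ evaluations of $f$.
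\end{itemize}
\end{theorem}

\section{Preliminaries}

We first make precise what a method is allowed to do.

\begin{definition}
A \emph{method} knows $A,B,x_0,z,L$ and $\eps$. It obtains information about $f$ by successive queries, and then returns a control $u\in L^2([0,1],\R^m)$. Each query, and the returned control, is an arbitrary measurable function of the previous answers and of a random seed. An \emph{evaluation} names $(t,x)$ and receives $f(t,x)$. A \emph{simulation} names $(t_0,\bar x,\bar u)$ and receives the whole solution on $[0,1]$ of the differential equation in \eqref{sys} with control $\bar u$ and $x(t_0)=\bar x$. Its \emph{size} is $\|\bar x\|+\|\bar u\|_2$.
\end{definition}

The construction in \cite{HP} is a method with a single simulation, in which $\bar u=0$. In the next two statements, which are standard, we assume (H), $f\in\mathcal F_L$ and $\|x_0\|,\|z\|\leq1$. Their constants depend only on $b$ and $L$. We put $N_\Phi=e^b$, so that $\|\Phi(t,s)\|\leq N_\Phi$ for all $s,t\in[0,1]$.

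\begin{proposition}\label{exact}
There is a control with $x(1)=z$ and $\|u\|_2\leq C$.
\end{proposition}

\begin{proof}
For $w\in\R^n$, the control $u(t)=B^*(t)\Phi^*(1,t)W(1,0)^{-1}w$ gives $x(1)=\Phi(1,0)x_0+w+E(w)$, where $E$ is continuous and $\|E\|\leq N_\Phi$. By Brouwer's theorem the map $w\mapsto z-\Phi(1,0)x_0-E(w)$ has a fixed point in the ball of radius $1+2N_\Phi$.
\end{proof}

\begin{lemma}\label{euler}
Given $u$ and $0<\theta\leq1$, a function $\hat x$ with $\sup_t\|\hat x(t)-x(t)\|\leq\theta$ can be computed from $C(1+\|u\|_2)/\theta$ evaluations.
\end{lemma}

\begin{proof}
Let $t_i=i/k$ and $\hat x(0)=x_0$, and solve $\hat x'=A\hat x+Bu+f(t_i,\hat x(t_i))$ on $[t_i,t_{i+1}]$. We have
\[
\sum_i\int_{t_i}^{t_{i+1}}\|f(t,x(t))-f(t_i,x(t_i))\|\,dt\leq\frac Lk\Big(1+\int_0^1\|x'\|\,dt\Big)\leq\frac{C(1+\|u\|_2)}k.
\]
Gronwall's lemma, applied to $\sup_{s\leq t}\|\hat x(s)-x(s)\|$, gives a bound of the same form for the error.
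\end{proof}

Searching for $w$ in a net therefore gives accuracy $\eps$ with $\|u\|_2\leq C$ after $(C/\eps)^{n+1}$ evaluations. This explains why the dimension has to be large in our lower bound.

We next construct the map on which that bound is based. Let $h\geq1$ be an integer and $N=2^h$. Vectors $\lambda\in\R^N_+=[0,\infty)^N$ are indexed by $0,\dots,N-1$. We write $\lambda_S$ for the vector obtained by replacing the entries outside $S$ by zero, and $\lambda_{\geq j}$, $\lambda_{<j}$ have the corresponding meaning. To estimate Lipschitz constants we let $\lambda$ move along a segment, and we compute derivatives, denoted by a dot, at the points where all the Lipschitz functions involved are differentiable.

\begin{lemma}\label{tail}
Let $\ell>0$, $\chi(r)=\min\{1,(1-\ell^{-1}\ln r)_+\}$ and $\chi(0)=1$. The map $\Theta\colon\R^N_+\to\R^N_+$ given by $\Theta_j(\lambda)=\lambda_j\chi(\|\lambda_{\geq j}\|)$ is bounded by $e^\ell$ and has Lipschitz constant at most $1+\sqrt{1+2\ell}/\ell$.
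\end{lemma}

\begin{proof}
Put $r_j=\|\lambda_{\geq j}\|$. Since $\Theta_j=0$ when $r_j\geq e^\ell$, we have $\|\Theta\|\leq e^\ell$. The indices with $1\leq r_j\leq e^\ell$ form an interval $S$. The derivative of $\chi(r_j)$ vanishes for $j\notin S$, and its modulus is at most $\|\dot\lambda\|/(\ell r_j)$ for $j\in S$. Hence
\[
\|\dot\Theta\|\leq\|\dot\lambda\|+\frac{\|\dot\lambda\|}\ell\Big(\sum_{j\in S}\frac{\lambda_j^2}{r_j^2}\Big)^{1/2}.
\]
The last term of the sum is at most $1$. Each of the others equals $1-r_{j+1}^2/r_j^2\leq\ln(r_j^2/r_{j+1}^2)$, so together they contribute at most $2\ell$.
\end{proof}

The second map will concentrate a fixed part of the norm of a vector on few entries. A \emph{dyadic interval} is a subset of $\{0,\dots,N-1\}$ of the form $\{k2^r,\dots,(k+1)2^r-1\}$. If $I$ is dyadic and $|I|\geq2$, we denote by $I^-$ and $I^+$ its lower and upper halves, and we put $j(I)=\min I^+$. The map $I\mapsto j(I)$ is a bijection onto $\{1,\dots,N-1\}$. For $\sigma>0$ let $\psi(r)=\min\{1,(r/\sigma-1)_+\}$, and define $\Psi_0=0$ and
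\[
\Psi_{j(I)}(\lambda)=\alpha_I\,\psi(\|\lambda_I\|),\qquad \alpha_I=\min\{\|\lambda_{I^-}\|,\|\lambda_{I^+}\|,2\sigma\}.
\]

\begin{lemma}\label{tree}
The map $\Psi\colon\R_+^N\to\R_+^N$ has Lipschitz constant at most $4$.
\end{lemma}

\begin{proof}
The product rule splits $\dot\Psi$ into two vectors. The first has entries $\dot\alpha_I\psi(\|\lambda_I\|)$. Let $J(I)$ be a half of $I$ on which $\lambda$ has the smaller norm. The entry corresponding to $I$ vanishes unless
\begin{equation}\label{active}
\|\lambda_I\|>\sigma\quad\text{and}\quad\|\lambda_{J(I)}\|<2\sigma,
\end{equation}
and in that case its modulus is at most $\|\dot\lambda_{J(I)}\|$. Fix $j$, and let $I_1\subsetneq I_2\subsetneq\cdots$ be the intervals which satisfy \eqref{active} and $j\in J(I)$. Since $I_k\subseteq J(I_{k+1})$,
\[
\|\lambda_{I_{k+1}}\|^2\geq2\|\lambda_{J(I_{k+1})}\|^2\geq2\|\lambda_{I_k}\|^2.
\]
A fourth interval would satisfy $\|\lambda_{J(I_4)}\|\geq\|\lambda_{I_3}\|>2\sigma$. Thus there are at most three, and the first vector has norm at most $\sqrt3\,\|\dot\lambda\|$.

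The squared norm of the second vector is at most
\[
\frac1{\sigma^2}\sum_{\|\lambda_I\|\leq2\sigma}\alpha_I^2\|\dot\lambda_I\|^2
=\frac1{\sigma^2}\sum_j\dot\lambda_j^2\sum_{I\ni j,\ \|\lambda_I\|\leq2\sigma}\alpha_I^2 .
\]
In the inner sum, $\alpha_I$ is at most the norm of $\lambda$ on the half of $I$ which does not contain $j$. These halves are disjoint and lie in the largest interval of the sum. So the inner sum is at most $4\sigma^2$, and $\|\dot\Psi\|\leq(\sqrt3+2)\|\dot\lambda\|$.
\end{proof}

\begin{proposition}\label{Gamma}
For $0<\gamma\leq1/5$ there is $Q\geq1$, depending only on $\gamma$, such that for every $h\geq1$ some map $\Gamma\colon\R^N_+\to\R^N_+$ has the following properties.
\begin{itemize}
\item[\textbf{(G1)}] $\|\Gamma\|\leq Q$, and $\Gamma$ has Lipschitz constant at most $(1+\gamma)(1+5\gamma)$.
\item[\textbf{(G2)}] $\Gamma(\lambda)$ has at most twice as many nonzero entries as $\lambda$, and $\Gamma_j(\lambda)=0$ if $\lambda_{\geq j}=0$.
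\item[\textbf{(G3)}] $\Gamma_j(\lambda)\geq(1+\gamma)\lambda_j$ if $\|\lambda_{\geq j}\|\leq1$.
\item[\textbf{(G4)}] If $\|\lambda_{\geq i}\|=1$, there is a unit vector $\xi\in\R^N_+$ with at most $2h^2$ nonzero entries, all of index at least $i$, such that $\langle\xi,\Gamma(\tilde\lambda)\rangle\geq\gamma/4$ whenever $\|\tilde\lambda_{\geq i}\|\leq1$ and $\|\tilde\lambda_{\geq i}-\lambda_{\geq i}\|\leq1/16$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\ell$ with $\sqrt{1+2\ell}\leq\gamma\ell$, and put $Q=2e^\ell$, $\sigma^2=1/(8h)$ and
\[
\Gamma(\lambda)=(1+\gamma)\Theta(\lambda)+\gamma\Psi(\Theta(\lambda)).
\]
Property (G1) follows from Lemmas \ref{tail} and \ref{tree} and $\Psi(0)=0$. Property (G3) is immediate. If $\Psi_{j(I)}(\Theta(\lambda))\neq0$, both halves of $I$ meet the support of $\lambda$. For a support with $k\geq1$ elements there are $k-1$ such intervals, and this gives (G2).

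To prove (G4), let $F(r)=(r-4\sigma^2)_+$. For $r,s\geq0$, the difference $F(r+s)-F(r)-F(s)$ is zero if $r+s\leq4\sigma^2$, and it is at most $\min\{r,s,4\sigma^2\}$ otherwise. Put
\begin{align*}
S_1&=\{j\geq i:\lambda_j>2\sigma\},\\
S_2&=\{j(I):I\subseteq\{i,\dots,N-1\},\ |I|\geq2,\ \|\lambda_I\|>2\sigma\}.
\end{align*}
The set $\{i,\dots,N-1\}$ is a disjoint union of at most $h$ dyadic intervals $J$. Splitting these repeatedly into halves, we obtain
\[
\tfrac12=1-4h\sigma^2\leq\sum_JF(\|\lambda_J\|^2)\leq\|\lambda_{S_1}\|^2+\|\Psi(\lambda)_{S_2}\|^2 .
\]
Among the dyadic subintervals of $\{i,\dots,N-1\}$ of a given length, at most $1/(4\sigma^2)=2h$ satisfy $\|\lambda_I\|>2\sigma$. Thus $|S_1|\leq2h$ and $|S_2|\leq2h^2$.

One of the vectors $\lambda_{S_1}$, $\Psi(\lambda)_{S_2}$ has norm at least $1/2$, and we take $\xi$ to be its normalization. For $\tilde\lambda$ as in (G4) we have $\Theta(\tilde\lambda)_{\geq i}=\tilde\lambda_{\geq i}$. In the first case $\langle\xi,\Gamma(\tilde\lambda)\rangle\geq\langle\xi,\tilde\lambda\rangle\geq1/2-1/16$. In the second case, the entries of $\Psi$ in $S_2$ depend only on the entries of its argument of index at least $i$. Hence Lemma \ref{tree} gives $\langle\xi,\Gamma(\tilde\lambda)\rangle\geq\gamma(1/2-4/16)$.
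\end{proof}

\section{The cost of approximate controllability}

We begin with the upper bound. It is obtained by repeating the terminal correction on intervals of decreasing length.

\begin{theorem}\label{upper}
Assume (H), and let $\|x_0\|,\|z\|\leq1$ and $0<\eps\leq1$. There is a deterministic method with at most $C\eps^{-1/2-K}$ evaluations which, for every $f\in\mathcal F_L$, returns a control with $\|x(1)-z\|\leq\eps$ and $\|u\|_2\leq C\eps^{1/2-K}$. The constant $C$ depends only on $b$, $K$ and $L$.
\end{theorem}

\begin{proof}
Let $t_k=1-2^{-k}$ and $z_k=\Phi(t_k,1)z$, and let $r$ be the least integer with $4N_\Phi^22^{-r}\leq\eps$. Suppose that $0\leq k<r$ and that $u$ has been chosen on $[0,t_k]$. By Lemma \ref{euler} we compute $\hat x_k$ with $\|\hat x_k-x(t_k)\|\leq2^{-k}$. On $[t_k,t_{k+1}]$ we take
\[
u(t)=B^*(t)\Phi^*(t_{k+1},t)W(t_{k+1},t_k)^{-1}\Phi(t_{k+1},t_k)(z_k-\hat x_k),
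\]
which steers the linear system from $\hat x_k$ to $z_{k+1}$. Since $\|f\|\leq1$,
\[
\|x(t_{k+1})-z_{k+1}\|\leq N_\Phi(2^{-k}+2^{-k-1})=3N_\Phi2^{-k-1}.
\]
Consequently $\|z_k-\hat x_k\|\leq C2^{-k}$ for all $k<r$. By (H), the norm of $u$ on $[t_k,t_{k+1}]$ is at most $C2^{k(K-1/2)}$. Summing a geometric series gives a bound of the same form on $[0,t_{k+1}]$, so step $k$ takes at most $C2^{k(K+1/2)}$ evaluations. Finally we put $u=0$ on $[t_r,1]$, which gives $\|x(1)-z\|\leq(3N_\Phi^2+N_\Phi)2^{-r}\leq\eps$.
\end{proof}

We now define the systems for which this estimate cannot be improved. Fix $K\geq1$ and $L>1$. Choose $0<\gamma\leq1/5$ with $(1+\gamma)^2(1+5\gamma)\leq L$, and let $Q$ and $\Gamma$ be given by Proposition \ref{Gamma}. For $0<\eps\leq\gamma^2/3000$ we put
\begin{gather*}
\tau=\frac{3000\,\eps}{\gamma^2},\qquad R=K\tau^{-K},\qquad \eta=\frac{\eps}{16h},\qquad\delta=\frac\eta R,\\
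\nu=\lceil 2R^2/\delta^2\rceil,\qquad\mu=\frac\gamma{4Q\nu}.
\end{gather*}
These choices imply that $\tau\leq1\leq R$ and
\begin{equation}\label{par}
\mu R\leq\delta/2,\qquad\mu\big(1+Q\sqrt{2\nu}\big)\leq\eta,\qquad\sqrt\nu\,\delta^2/\eta\leq2.
\end{equation}

Let $a_0,\dots,a_N$ be unit vectors of $\R^d$. For $v\in(\R^d)^K$, let $(Z_1(v),\dots,Z_K(v))$ be the nearest point to $(v_1,\tau v_2,\dots,\tau^{K-1}v_K)$ in the closed ball of radius $R$ about the origin. For $0\leq j\leq N$ define
\[
\zeta_j(v)=\big(\langle Z_l(v),a_j\rangle\big)_{l=1}^K,\qquad
\lambda_j(v)=\Big(\sqrt{\eta^2+\|\zeta_j(v)\|^2}-\sqrt{\eta^2+\delta^2}\Big)_+ .
\]
Thus $\lambda_j(v)>0$ if and only if $\|\zeta_j(v)\|>\delta$, and always $\|\zeta_j\|\leq\lambda_j+2\eta$. We write $\lambda=(\lambda_0,\dots,\lambda_{N-1})$ and
\begin{equation}\label{g}
g(v)=\sum_{j=0}^{N-1}\Gamma_j(\lambda(v))\,a_{j+1}.
\end{equation}

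The idea is that a motion in the direction $a_j$ produces a slightly larger drift in the direction $a_{j+1}$. To stop this cascade a control must either saturate $g$ or reach the last direction $a_N$. We will see that the first option takes a large control and that the second takes $N$ queries.

Assume that
\begin{equation}\label{inc}
|\langle a_i,a_j\rangle|\leq\mu,\qquad i\neq j.
\end{equation}
By Gershgorin's theorem, the Gram matrix of at most $4\nu$ of these vectors has norm at most $1+\gamma$. That is, for $|S|\leq4\nu$,
\begin{equation}\label{bessel}
\sum_{j\in S}\langle w,a_j\rangle^2\leq(1+\gamma)\|w\|^2,\qquad
\Big\|\sum_{j\in S}c_ja_j\Big\|^2\leq(1+\gamma)\sum_{j\in S}c_j^2 .
\end{equation}
For each $v$, fewer than $\nu$ of the numbers $\lambda_j(v)$ are nonzero, since otherwise $2R^2\leq\nu\delta^2<(1+\gamma)R^2$. By (G2), $\Gamma(\lambda(v))$ has fewer than $2\nu$ nonzero entries. We may therefore apply \eqref{bessel} to the union of the supports corresponding to two points. It shows that $v\mapsto\lambda(v)$ has Lipschitz constant at most $\sqrt{1+\gamma}$ and, with (G1), that
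\begin{equation}\label{gprop}
g(0)=0,\qquad\|g\|\leq2Q,\qquad\|g(v)-g(\tilde v)\|\leq L\|v-\tilde v\|.
\end{equation}

\begin{proposition}\label{key}
Assume \eqref{inc}. Let $(y,v)$ solve \eqref{chain}, with $g$ given by \eqref{g}, $y(0)=a_0$ and $v(0)=0$. If
\begin{equation}\label{success}
\|u\|_2\leq\tfrac18\tau^{1/2-K}\quad\text{and}\quad\|y(1)\|\leq\eps,
\end{equation}
then $\lambda_N(v(t))>0$ for some $t\in[0,1]$.
\end{proposition}

\begin{proof}
Suppose that $\lambda_N(v(t))=0$ for all $t$. We abbreviate $\lambda_j(t)=\lambda_j(v(t))$, and likewise for $\zeta_j$. Since $\|v_l(t)\|\leq\|u\|_2\leq\tau^{-K}$, we have $Z_l(v(t))=\tau^{l-1}v_l(t)$. Put $G_{-1}=1$ and
\[
G_j=\int_0^1\Gamma_j(\lambda(t))\,dt,\qquad\Lambda_j=\int_0^1\lambda_j(t)\,dt,\qquad E_j=\big(|\langle y(1),a_j\rangle|-\eta\big)_+ .
\]
As $\|y(1)\|\leq R$ and $\eta\geq\delta$, fewer than $\nu$ of the $E_j$ are nonzero, and \eqref{bessel} gives $\|E\|\leq2\eps$. Integrating the first equation of \eqref{chain}, we get
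\[
y(1)=\sum_{j=0}^NG_{j-1}a_j+\int_0^1v_1(t)\,dt,\qquad\sum_{j=0}^NG_{j-1}\leq1+Q\sqrt{2\nu}.
\]
We take the inner product with $a_j$, and use \eqref{par}, \eqref{inc} and $|\langle v_1,a_j\rangle|\leq\lambda_j+2\eta$. This yields
\begin{equation}\label{balance}
G_{j-1}\leq E_j+\Lambda_j+4\eta,\qquad0\leq j\leq N.
\end{equation}

Let $i$ be the largest index in $\{0,\dots,N-1\}$ with $\max_t\|\lambda_{\geq i}(t)\|\geq1$, and let $i=-1$ if there is none. For $i<j<N$, property (G3) gives $G_j\geq(1+\gamma)\Lambda_j$. Put $D_j=(\Lambda_j-4\eta/\gamma)_+$ for $i<j\leq N$. It follows from \eqref{balance} that
\[
(1+\gamma)D_j\leq D_{j+1}+E_{j+1},\qquad i<j<N.
\]
Our assumption gives $D_N=0$. Hence $(1+\gamma)\|D\|\leq\|D\|+\|E\|$, and $\|D\|\leq2\eps/\gamma$. Using \eqref{balance} again, we have $G_j\leq E_{j+1}+D_{j+1}+8\eta/\gamma$ for $i\leq j<N$. Therefore every nonnegative unit vector $(\xi_j)_{i\leq j<N}$ with at most $2h^2$ nonzero entries satisfies
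\begin{equation}\label{small}
\sum_j\xi_jG_j\leq2\eps+\frac{2\eps}\gamma+\frac{16h\eta}\gamma\leq\frac{5\eps}\gamma=\frac{\gamma\tau}{600}.
\end{equation}
If $i=-1$, this contradicts $G_{-1}=1$. Thus $i\geq0$. Since $\lambda(0)=0$, there is a first time $t_0>0$ at which $\|\lambda_{\geq i}(t_0)\|=1$.

We next estimate the speed of $\lambda_{\geq i}$ on $[0,t_0]$. The equations for $v$ give
\[
\|\zeta_j'\|\leq\tau^{-1}\|\zeta_j\|+\tau^{K-1}|\langle u,a_j\rangle|.
\]
With $\rho_j=(\eta^2+\|\zeta_j\|^2)^{1/2}$ we have $\|\zeta_j\|^2/\rho_j\leq2(\rho_j-\eta)\leq2\lambda_j+\delta^2/\eta$. So, almost everywhere,
\[
|\lambda_j'|\leq\frac{\|\zeta_j\|\,\|\zeta_j'\|}{\rho_j}\leq\tau^{-1}\big(2\lambda_j+\delta^2/\eta\big)+\tau^{K-1}|\langle u,a_j\rangle| .
\]
Moreover $\lambda_j'=0$ almost everywhere on the set where $\lambda_j=0$, so at almost every time fewer than $\nu$ indices contribute. From \eqref{par} and \eqref{bessel} we obtain
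\[
\|\lambda_{\geq i}'(t)\|\leq4\tau^{-1}+2\tau^{K-1}\|u(t)\|\quad\text{for almost every }t\in[0,t_0].
\]
If $0\leq t\leq t_0$ and $t_0-t\leq\tau/128$, the Cauchy--Schwarz inequality and \eqref{success} now give
\[
\|\lambda_{\geq i}(t)-\lambda_{\geq i}(t_0)\|\leq\frac1{32}+\frac{2\tau^{K-1/2}\|u\|_2}{\sqrt{128}}\leq\frac1{16}.
\]
This inequality fails for $t=0$, so $t_0>\tau/128$. Let $\xi$ be the vector associated with $\lambda(t_0)$ in (G4). Since $\xi$ and $\Gamma$ are nonnegative,
\[
\sum_j\xi_jG_j\geq\int_{t_0-\tau/128}^{t_0}\langle\xi,\Gamma(\lambda(t))\rangle\,dt\geq\frac{\gamma\tau}{512},
\]
which contradicts \eqref{small}.
\end{proof}

We can now prove the main result. We denote by $e_1$ the first coordinate vector of $\R^d$.

\begin{theorem}\label{main}
Let $K\geq1$ and $L>1$. There are $c,C,\eps_0>0$ and $0<\kappa\leq1$, depending only on $K$ and $L$, with the following property. Let $0<\eps\leq\eps_0$, let $h\geq1$ be an integer, and let
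\[
d\geq Ch^5\eps^{-8K-5}.
\]
Consider \eqref{chain} with $y(0)=\kappa e_1$ and $v(0)=0$, and any method which makes fewer than $2^h$ queries, each being an evaluation or a simulation of size at most $2^h\eps^{-K}$. Then there is an $L$-Lipschitz function $g$, with $g(0)=0$ and $\|g\|\leq1/L$, for which the probability that the returned control satisfies both
\[
\|u\|_2\leq c\,\eps^{1/2-K}\quad\text{and}\quad\|y(1)\|\leq\eps
\]
is at most $2^{-h}$.
\end{theorem}

\begin{proof}
Let $\kappa=1/(2QL)$. Multiplying $y$, $v$ and $u$ by $\kappa$ replaces $g$ by $\kappa g(\cdot/\kappa)$. If $g$ satisfies \eqref{gprop}, the new function has the properties in the statement. Accuracies, norms and sizes change by a fixed factor. It is therefore enough to consider $y(0)=e_1$, the functions \eqref{g} subject to \eqref{inc}, and simulations of size at most $C2^h\eps^{-K}$, and to bound the probability of \eqref{success}.

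Let $a_0=e_1$, and let $a_1,\dots,a_N$ be independent and uniformly distributed on $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, for fixed $w\in\R^d$ and $j\geq1$,
\begin{equation}\label{hoef}
\mathbb P\big(|\langle w,a_j\rangle|>\mu\|w\|\big)\leq2e^{-d\mu^2/2}.
\end{equation}

Fix the seed of the method. We may assume that exactly $N-1$ queries are made. The equations for $v$ do not involve $g$. Hence each query determines a curve in $(\R^d)^K$, which is a single point in the case of an evaluation, and the answer is determined by the query and the values of $g$ on that curve. We define an $N$-th curve as the trajectory $v(\cdot)$ of the returned control if this control satisfies the first inequality in \eqref{success}, and as the point $0$ otherwise. All these curves have length at most $C2^h\eps^{-K}$. On each of them we mark, by a fixed rule, at most $P=C2^h\eps^{-K}/\delta$ points, so that every point of the curve is within $\delta/2$ of a marked point.

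Consider the auxiliary run in which the $k$-th query is answered according to
\[
g_k(v)=\sum_j\Gamma_j\big(\lambda(v)_{<k}\big)a_{j+1}
\]
instead of $g$. By (G2), $g_k$ depends only on $a_0,\dots,a_k$. So, for $1\leq k\leq N$, the $k$-th curve of this run depends only on $a_0,\dots,a_{k-1}$. Let $\mathcal E$ be the event that \eqref{inc} holds and that
\[
|\langle Z_l(v),a_j\rangle|\leq\mu\|Z_l(v)\|
\]
for all $1\leq k\leq j\leq N$, all $l$, and all marked points $v$ of the $k$-th curve of the auxiliary run. By independence, \eqref{hoef} applies to each of these conditions. Hence
\[
1-\mathbb P(\mathcal E)\leq2N^2(1+KP)\,e^{-d\mu^2/2}.
\]
We have $\mu^{-2}\leq Ch^4\eps^{-8K-4}$ and $\ln\big(2^{h+1}N^2(1+KP)\big)\leq Ch/\eps$. The hypothesis on $d$ thus gives $\mathbb P(\mathcal E)\geq1-2^{-h}$.

Suppose that $\mathcal E$ occurs, and let $j\geq k$. At the marked points of the $k$-th curve, $\|\zeta_j\|\leq\mu R\leq\delta/2$. Since $\zeta_j$ is $1$-Lipschitz, $\lambda_j=0$ on the whole curve, and so $g=g_k$ there. By induction on $k$, the auxiliary run coincides with the true run for $g$. If the returned control satisfied \eqref{success}, then $\lambda_N$ would vanish along its trajectory, which is impossible by Proposition \ref{key}.

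We have shown that, for every seed, with probability at least $1-2^{-h}$ condition \eqref{inc} holds and \eqref{success} fails. By Fubini's theorem there is a family $(a_j)$ satisfying \eqref{inc} for which \eqref{success} fails with probability at least $1-2^{-h}$ with respect to the seed.
\end{proof}

The bound passes to every constant controllable pair which is not fully actuated.

\begin{corollary}\label{general}
Assertion (c) of Theorem \ref{summary} holds, even if $z=0$ and $f$ is required to be independent of $t$.
\end{corollary}

\begin{proof}
Choose a row vector $p$ with $pA_0^jB_0=0$ for $j<K$ and $pA_0^KB_0\neq0$. The rows $p,pA_0,\dots,pA_0^K$ are linearly independent: a relation whose last nonzero term has index $r$, multiplied on the right by $A_0^{K-r}B_0$, would give $pA_0^KB_0=0$. So there is a column vector $w$ with $pw=1$ and $pA_0^lw=0$ for $1\leq l\leq K$. After rescaling $p$ we may assume $\|w\|=1$. For $\kappa$ and $g$ as in Theorem \ref{main} with Lipschitz constant $2$, put
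\[
y=(p\otimes I_d)x,\quad v_l=(pA_0^l\otimes I_d)x,\quad f(x)=w\otimes g(v),\quad x_0=w\otimes\kappa e_1.
\]
Then $f\in\mathcal F_L$ for some $L$ depending only on $(A_0,B_0)$. If $x$ solves \eqref{sys}, then $(y,v)$ solves \eqref{chain} from $(\kappa e_1,0)$ with the control
\[
\tilde u=(pA_0^{K+1}\otimes I_d)x+(pA_0^KB_0\otimes I_d)u.
\]

A method for \eqref{sys} with $q$ evaluations yields a method for \eqref{chain} as follows. If it returns $u$ with $\|u\|_2\leq\eps^{1/2-K}$, we compute $\hat x$ to accuracy $\eps$ by Lemma \ref{euler}, and return the control $\hat u$ obtained from $\tilde u$ by replacing $x$ with $\hat x$. Otherwise we return $0$. This takes at most $q+C\eps^{-1/2-K}$ evaluations of $g$.

Suppose that $\|u\|_2\leq c'\eps^{1/2-K}$, where $c'\leq1$, and that $\|x(1)\|\leq\eps$. Since $\|\hat u-\tilde u\|_2\leq C\eps$, Gronwall's lemma gives a constant $C_1$, depending only on $(A_0,B_0)$, such that $\hat u$ steers \eqref{chain} to $\|y(1)\|\leq C_1\eps$ and $\|\hat u\|_2\leq C_1(1+c'\eps^{1/2-K})$. If $c'$ and $\eps$ are small enough, the last quantity is at most $c(C_1\eps)^{1/2-K}$, with $c$ as in Theorem \ref{main}. We apply that theorem with accuracy $C_1\eps$ and the largest admissible $h$, which for fixed $\eps$ is of order $d^{1/5}$. When $h\geq2$, success with probability $1/2$ for all $f$ forces $q+C\eps^{-1/2-K}\geq2^h$. This proves (c), with $c'$ in place of $c$.
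\end{proof}

The pair $(A_0\otimes I_d,B_0\otimes I_d)$ satisfies (H) with $b$ independent of $d$. Hence Proposition \ref{exact}, Theorem \ref{upper} and Corollary \ref{general} prove Theorem \ref{summary}. We have not tried to optimize the exponents in the condition on $d$.

\begin{example}
Consider the double integrator
\[
y'=v+g(v),\qquad v'=u,\qquad y(0)=y_0,\quad v(0)=0,
\]
in $\R^d\times\R^d$, with $\|y_0\|\leq1$, $\|g\|\leq1$ and target $z=0$. The nonlinearities $f(x)=(g(v),0)$ of Theorem \ref{main} satisfy
\[
\|f(x)\|\leq\min\{1/L,L\|x\|\}\leq\|x\|^\theta,\qquad0<\theta<1/2,
\]
which is the growth condition of \cite[Example 3.4]{HP}. A single terminal correction costs $O(\eps^{-3/2})$, and Theorem \ref{upper} reduces this to $O(\eps^{-1/2})$. By Theorem \ref{main}, for every $L>1$ the order $\eps^{-1/2}$ is the best that can be guaranteed, uniformly in $d$, with a number of evaluations polynomial in $d$ and $1/\eps$.

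For this system the restriction $L>1$ is also sharp. Let $g$ be $1$-Lipschitz, $0<\eps\leq1/2$, $\phi(t)=6t(1-t)$ and $u=\phi'w$ with $\|w\|\leq2$. Then $\|u\|_2=\sqrt{12}\,\|w\|<7$, $v(1)=0$ and
\[
y(1)=y_0+w+\int_0^1g(\phi(t)w)\,dt.
\]
Let $k=\lceil12/\eps\rceil$ and $H(w)=-y_0-k^{-1}\sum_{i=1}^kg(\phi(i/k)w)$. The integrand is $12$-Lipschitz, so $\|y(1)\|\leq\|w-H(w)\|+\eps/2$. Since $k^{-1}\sum_{i=1}^k\phi(i/k)=1-k^{-2}$, the map $H$ is nonexpansive, and it maps the ball of radius $2$ into itself. Iterating the contraction $(1-\eps/8)H$ gives $\|w-H(w)\|\leq\eps/2$ after $O(\eps^{-1}\ln(1/\eps))$ steps. Thus, when $L=1$, accuracy $\eps$ is attained in every dimension with $\|u\|_2<7$ and $O(\eps^{-2}\ln(1/\eps))$ evaluations.
\end{example}

\end{document}
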